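# How Many Spare Workers Can a Myopic Platform Afford? Free Exploration in Mobile Crowdsourcing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online task assignment algorithms explore by giving some tasks to workers who do not appear to be the best available. We ask whether the volatility of the workers can do this job instead. Task contexts have dimension $d_0$ and are adversarial. Worker contexts have dimension $d$ and are random. Expected performance is Lipschitz in the joint context, of dimension $D=d_0+d$, and each task has $s$ more available workers than it can pay for. We show that a platform that never explores attains the minimax regret $\tilde\Theta(T^{(D+1)/(D+2)})$, in the worst case over priors, if and only if $s\le D+2$. Under a margin condition with exponent $\gamma$, the threshold becomes $s(d-\gamma(d_0+2))\le(d-\gamma)(D+2)$, which can hold for every $s$. More generally, we determine up to logarithmic factors the optimal regret when only $E$ of the $T$ tasks may be used for exploration. The upper bound is attained by adaptive discretization. In contrast, the greedy algorithm on a uniform grid is suboptimal for every grid size once $s>2$.**

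***Index Terms*—Crowdsourcing, task assignment, volatile multi-armed bandits, greedy algorithms, adaptive discretization.**

## I. INTRODUCTION

A mobile crowdsourcing platform receives tasks one at a time and assigns each to some of the workers who happen to be available. A worker's performance depends on side-information about both the task and the worker, and the platform must learn this dependence from its own assignments. Elahi, Nika and Tekin [1] model the problem as a contextual combinatorial volatile multi-armed bandit (MAB). Their algorithm, AOM-MC, combines an adaptively refined partition of the context space with optimistic indices.

The cost of optimism falls on the task owners. An owner who pays for five workers wants the five who look best, and gains nothing from an experiment that helps later customers. A platform that always obliges is *myopic*. With a fixed pool of workers, such a platform can ignore the best worker forever.

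Volatility, which is an obstacle in [1], changes this. Suppose that a task has $s$ *spare* workers, meaning that $s$ of the available workers stay unassigned. If $s+1$ workers arrive in a region that the platform dislikes, one of them must be assigned. However, for a region of volume $v$ this has probability only about $v^{s+1}$, and a nonparametric learner must resolve ever smaller regions. Can exploration this weak replace optimism without worsening the regret rate? If not, how many tasks have to be sacrificed?

We answer both questions. Our contributions are:

- the exact number of spare workers up to which myopic assignment is rate-optimal;
- an algorithm, *Rationed Optimism for Mobile Crowdsourcing* (RO-MC), that explores on at most $E$ tasks, and a matching lower bound for every $E\in[0,T]$;
- a polynomial separation between adaptive and uniform discretization for greedy assignment.

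Section II discusses related work and Section III gives the model. Section IV describes RO-MC. Section V states the results, Section VI evaluates them on examples, and Section VII concludes. Full proofs are in the appendices.

## II. RELATED WORK

### A. Related Work in Crowdsourcing

Context-aware worker selection with a uniform partition and explicit exploration is studied in [4]. AOM-MC [1] has regret $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$, where the approximate optimality dimension $\bar D$ equals $D$ in the worst case. That bound allows arbitrary worker arrivals and places no limit on exploration. We limit exploration and in exchange assume random arrivals. The conflict between a learning platform and its self-interested users also motivates incentivized exploration [16], where the platform induces exploration by withholding information.

### B. Related Work in MAB

Contextual combinatorial volatile bandits are treated with uniform discretization in [3] and with adaptive discretization in [2]. The latter technique goes back to work on Lipschitz bandits such as [5], [6]. For finitely many permanent arms with covariates, the minimax rate under a margin condition was found in [7], [8]. Our rate with unlimited exploration has the same form, and its lower bound adapts their bump construction. All of these algorithms explore.

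Greedy algorithms are near-optimal in *linear* contextual bandits with diverse contexts [9]–[12], including in the Bayesian setting [11]. They also do well when there are very many near-optimal arms [14]. They fail in unstructured bandits [15]. Slivkins, Xu and Zuo [13] characterize their success for finite reward structures. They show failure on almost all discretized Lipschitz contextual instances, and suggest that success requires a parametric structure as well as diverse contexts. Their arms are always available. Our results show that volatility can replace the parametric structure, and determine when it does so at no cost in rate.

Our proofs use two further ideas from elsewhere. One is the analysis of a Bayesian policy through frequentist confidence sets [17]. The other is that local estimators tolerate a design that is thin on a small set, as in covariate shift [18]. Here the design is chosen by the policy.

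**TABLE I. Comparison with related work**

| Work | Rewards | Source of free exploration | Result without exploration |
|---|---|---|---|
| [1]–[8] | Nonparametric | Not used | Not studied |
| [9]–[12] | Linear | Diverse contexts | Near-optimal regret |
| [13], Lipschitz case | Nonparametric | None | Linear regret |
| This work | Nonparametric | Volatility | Tight rate and threshold |

## III. SYSTEM MODEL

We use the additive-reward case of the model in [1], with locations included in the contexts. Distances are in the maximum norm, and $\operatorname{vol}$ denotes Lebesgue measure.

### A. The Tasks

Task $t$ has a context $c_t\in[0,1]^{d_0}$, where $d_0\ge0$, and a budget that pays for $m_t\ge1$ workers. An adversary may choose $(c_t,m_t)$ as a randomized function of the platform's past observations. We write $\mathcal H_t$ for these observations together with $(c_t,m_t)$.

### B. The Workers

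There are $m_t+s\le W$ available workers, where $s\ge1$ and $W$ are constants. Worker $w$ has a context $z_{t,w}\in[0,1]^d$, where $d\ge1$, and a joint context $x_{t,w}=(c_t,z_{t,w})\in[0,1]^D$. The platform sees these contexts and assigns a set $S_t$ of $m_t$ workers. An assigned worker has a performance, or *outcome*, in $[0,1]$. The outcome is $0$ if the worker declines the task.

### C. Task and Worker Properties

- **A1.** The outcomes of the assigned workers are observed. Given the past and the current contexts, they are independent with means $\mu(x_{t,w})$.
- **A2.** Given $\mathcal H_t$ and the environment, the $z_{t,w}$ are independent. Their densities are determined by $\mathcal H_t$ and take values in $[1/\Lambda,\Lambda]$.
- **A3.** The function $\mu$ is $1$-Lipschitz.
- **A4.** For every $c$ and every interval $I$ of length $|I|>0$, we have $\operatorname{vol}\{z:\mu(c,z)\in I\}\le C_0|I|^\gamma$. Here $\gamma\in[0,1]$ and $C_0\ge1$.

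A4 is a margin condition that limits near-ties between workers. It is vacuous for $\gamma=0$.

### D. The Learning Problem

The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{|S|=m_t}\sum_{w\in S}\mu(x_{t,w})-\sum_{w\in S_t}\mu(x_{t,w})\Big).$$

*Definition 1:* A *score* is a function $g_t:[0,1]^D\to[0,1]$ determined by $\mathcal H_t$. Round $t$ is *exploratory* if $S_t$ does not maximize $\sum_{w\in S}g_t(x_{t,w})$ over $|S|=m_t$.

An arbitrary score can hide a bonus, so lower bounds require a canonical one. When the environment is drawn from a prior, we use the *posterior score* $g_t(x)=\mathbb E[\mu(x)\mid\mathcal H_t]$. A policy is *myopic* if it has no exploratory rounds under this score. Such a policy gives every task owner the best assignment given all the data.

Throughout, $T$ is sufficiently large. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $D,W,\Lambda,C_0$. A tilde, as in $\tilde O$, also hides powers of $\log T$.

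## IV. A TASK ASSIGNMENT ALGORITHM WITH RATIONED OPTIMISM

RO-MC uses the tree of dyadic cubes of $[0,1]^D$. Put
$$L=\lceil(D+3)\ln T\rceil,\qquad L'=L+W,\qquad \ell=1+\lfloor\log_2T\rfloor .$$
A cube of side $\rho$ is *resolved* once at least $L\rho^{-2}$ outcomes have been observed at contexts inside it. This is the refinement rule of [1], except that a cube also counts outcomes observed before its parent was split. The parent of a resolved cube is resolved.

The *leaf* of $x$ in round $t$ is the largest unresolved cube containing $x$. We denote its side by $\rho_t(x)$. There are at most $WT$ outcomes, so $\rho_t(x)\ge(4WT)^{-1/2}\ge1/T$, and at most $\ell$ sides occur.

The *tree score* $\hat\mu_t(x)$ is the average of the first $L(2\rho_t(x))^{-2}$ outcomes in the parent of the leaf. It is $1/2$ if the leaf is the root. We also define
$$v_t(\rho)=\operatorname{vol}\{z:\rho_t(c_t,z)\ge\rho\}.$$
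This is the volume of worker contexts that are unresolved at scale $\rho$ for the current task. It is an integer multiple of $\rho^d$.

If every task had unresolved volume $v_t(\rho)$, completing scale $\rho$ would take about $Lv_t(\rho)\rho^{-D-2}$ more outcomes. RO-MC is optimistic only at scales where it can afford this.

**Algorithm 1: RO-MC**

*Input:* horizon $T$, allowance $E\in[0,T]$, and a score $g_t$ (tree or posterior).

For each task $t$:

1. Observe the joint contexts and find their leaves.
2. Call a context with leaf side $\rho$ *boosted* if $v_t(\rho)\rho^{-D-2}\le E/(\ell L')$.
3. Give $x$ the index $g_t(x)+9\rho_t(x)$ if it is boosted, and $g_t(x)$ otherwise.
4. Assign the $m_t$ workers with the largest indices, breaking ties arbitrarily.
5. Observe their outcomes and update the tree.

The algorithm does not use $\gamma$, $C_0$ or $\Lambda$. With the tree score it needs no prior. For $E=0$ nothing is boosted, so with the posterior score it is an arbitrary myopic policy.

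## V. THEORETICAL PERFORMANCE ANALYSIS

Define the exponents
$$\zeta_0=\frac{1+\gamma}{D+2},\qquad \zeta_1=\frac{1+d+\gamma s}{D+2+ds},\qquad a=\frac{1+\gamma s}{D+2},\qquad \xi=\frac{as-1}{s+1}.$$
Let $E_0=T^{(d_0+2)/(D+2+ds)}$ and $\bar E=\max\{E,E_0\}$, and put
$$\Phi(T,E)=T^{1-\zeta_0}+T^{1-a}\,(T/\bar E)^{\xi}.\tag{1}$$
Note that $a\ge\zeta_0$. For $E\le E_0$, substitution shows that the second term equals $T^{1-\zeta_1}$.

### A. Upper Bound on the Regret

**Theorem 1:** *Under A1–A4, RO-MC has at most $E$ exploratory rounds, and*
$$\mathbb E R(T)=\tilde O(\Phi(T,E)).$$
*With the tree score this holds in every environment. With the posterior score it holds, in expectation over the environment, for every prior.*

*Sketch of proof.* A single unresolved cube is rarely forced on the platform, but the *union* of the unresolved cubes cannot stay large for long. An error also matters only when the worker is close to the cutoff for assignment. Away from the bottom of the ranking, workers who are often near the cutoff are also often assigned, and their errors cost $T^{1-\zeta_0}$. Underestimated workers at the bottom give the second term of (1). Appendix A contains the proof. $\square$

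### B. Lower Bound on the Regret

**Theorem 2:** *Let $C_0$ exceed a suitable absolute constant. Let all task and worker contexts be independent and uniform, and let $m_t=W-s$. For every large $T$ and every $E\in[0,T]$, there is a prior on environments satisfying A1–A4 with the following property. Every policy with at most $E$ exploratory rounds in expectation, under the posterior score, has*
$$\mathbb E R(T)\gtrsim\Phi(T,E).$$

*Sketch of proof.* We place small random peaks inside a known shallow pit. Workers in the pit look worst on average, although some are better than their competitors. They are sampled only when $s+1$ workers fall in or near the pit, or when the platform spends its allowance. Appendix B contains the proof. $\square$

**Corollary 1:** *Let $C_0$ be as in Theorem 2. With unlimited exploration, the minimax regret is $\tilde\Theta(T^{1-\zeta_0})$. The worst-case Bayesian regret of myopic assignment is $\tilde\Theta(T^{1-\min\{\zeta_0,\zeta_1\}})$. These rates coincide if and only if*
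$$s\,\big(d-\gamma(d_0+2)\big)\le(d-\gamma)(D+2).\tag{2}$$
*If (2) fails, the allowance that is necessary and sufficient for the minimax rate is, up to logarithmic factors,*
$$E=T^{\lambda},\qquad \lambda=\frac{s+\gamma-D-2}{s+\gamma s^2-D-2}.$$

*Proof:* Take $E=T$ and $E=0$ in Theorems 1 and 2. Condition (2) is a rearrangement of $\zeta_1\ge\zeta_0$. If it fails, then $\zeta_1<a$, so $\xi>0$. The two terms of (1) then agree at $E=T^{1-(a-\zeta_0)/\xi}=T^\lambda$. $\square$

For $\gamma=0$ the transition is abrupt. With $s\le D+2$ no exploration is needed. With $s\ge D+3$ we have $\lambda=1$, so the optimal rate requires exploring on a nearly linear number of tasks.

If instead $d\le\gamma(d_0+2)$, then (2) holds for every $s$. In particular, for $\gamma=1$, myopic assignment is rate-optimal for any number of spare workers whenever the worker context has at most two more dimensions than the task context.

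*Remark 1:* For $\gamma=0$ and $E=0$, the upper bound extends to the nonlinear rewards and $\alpha$-approximation oracles of [1], provided that the oracle returns $m_t$ workers. See the end of Appendix A.

### C. Adaptive Versus Uniform Discretization

Let GRID($n$) divide $[0,1]^D$ into $n^D$ equal cubes. It scores each cube by the average of its outcomes, or by $+\infty$ if there are none. It assigns the workers with the highest scores, breaking ties in favor of smaller worker numbers.

**Theorem 3:** *Take the arrivals of Theorem 2. For every large $T$ and every $n$, there is an environment satisfying A1–A3 in which GRID($n$) has $\mathbb ER(T)\gtrsim T^{1-1/(D+s)}$.*

The proof is in Appendix C. Thus, for $\gamma=0$ and $2<s\le D+2$, greedy assignment on the adaptive tree is rate-optimal, while GRID loses a power of $T$ however it is tuned.

## VI. NUMERICAL EXAMPLES

Table II evaluates (2). We report no simulations. The last row has the context dimensions of Simulation III in [1]. The table concerns exponents only, and our constants grow with $W$.

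**TABLE II. Largest $s$ for which myopic assignment is rate-optimal**

| $(d_0,d)$ | $\gamma=0$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|
| $(0,2)$ | 4 | 6 | no limit |
| $(0,3)$ | 5 | 6 | 10 |
| $(5,4)$ | 11 | 77 | no limit |

## VII. CONCLUSION

We determined how far random worker availability can substitute for deliberate exploration. Up to an explicit number of spare workers, a platform can serve every task owner myopically and still learn at the minimax rate. Beyond that number, (1) gives the tradeoff between regret and sacrificed tasks. The exact logarithmic factors, and the case in which $W$ grows with $T$, remain open.

## APPENDIX A: PROOF OF THEOREM 1

Call round $t$ *accurate* if $|g_t(x)-\mu(x)|\le9\rho_t(x)$ for all $x$. This event is determined by $\mu$ and $\mathcal H_t$.

**Lemma 1:** *For either score, each round is accurate with probability at least $1-2T^{-2}$.*

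*Proof:* Fix the environment and a cube of side $\rho\ge1/T$. Order its outcomes by round and worker number. Their deviations from their means, padded with zeros, are martingale differences with range one. By the Azuma–Hoeffding inequality, the average of the first $L\rho^{-2}$ deviations exceeds $\rho$ in absolute value with probability at most $2e^{-2L}$.

There are at most $2T^D$ such cubes, and the parent of the leaf of $x$ has side $2\rho_t(x)$. By A3, the event
$$G_t=\{|\hat\mu_t-\mu|\le4\rho_t\text{ everywhere}\}$$
therefore has probability at least $1-T^{-3}$. This settles the tree score.

Under a prior, Markov's inequality gives $\mathbb P(G_t^c\mid\mathcal H_t)\le1/T$ except with probability $T^{-2}$. In that case the posterior score satisfies $|g_t-\hat\mu_t|\le4\rho_t+1/T\le5\rho_t$. If $G_t$ also holds, the round is accurate. $\square$

Inaccurate rounds thus contribute $O(1)$ to the expected regret. From now on we condition on the environment.

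Call an assigned worker a *$\rho$-sample* if the cube of side $\rho$ containing its joint context was unresolved at the start of the round. Each such cube receives at most $L\rho^{-2}+W\le L'\rho^{-2}$ of these samples.

**Lemma 2:** *Under any policy, the rounds with $v_t(\rho)\le\beta$ contain at most $L'\beta\rho^{-D-2}$ $\rho$-samples. Moreover,*
$$\mathbb E\,\#\{t:\beta/2<v_t(\rho)\le\beta\}\lesssim\min\{T,\;L'\rho^{-D-2}\beta^{-s}\}.\tag{3}$$

*Proof:* Fix one of the $\rho^{-d_0}$ task cubes $J$ of side $\rho$. In the first round with $c_t\in J$ and $v_t(\rho)\le\beta$, at most $\beta\rho^{-d}$ cubes $J\times V$ of side $\rho$ are unresolved. From then on, every $\rho$-sample with task in $J$ lies in one of them. Summing over $J$ proves the first claim.

Suppose that $v_t(\rho)>\beta/2$. By A2, workers $1,\dots,s+1$ all lie in unresolved cubes of side $\rho$ with conditional probability at least $(\beta/2\Lambda)^{s+1}$. One of them must be assigned. Comparing with the first claim gives (3). $\square$

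If no boosted worker is assigned, the assignment maximizes the total score. An assigned boosted worker with leaf side $\rho$ is a $\rho$-sample in a round with $v_t(\rho)\le E\rho^{D+2}/(\ell L')$. By Lemma 2 there are at most $E/\ell$ such samples per scale. Hence at most $E$ rounds are exploratory.

Define the *rank* of a joint context by
$$r(c,z)=\operatorname{vol}\{y:\mu(c,y)\le\mu(c,z)\}.$$
As for any distribution function, $\operatorname{vol}\{z:r(c,z)\le\beta\}\le\beta$. Put $r_\rho=2C_0(27\rho)^\gamma$.

**Lemma 3:** *If $\beta\ge r_\rho$, there are at most $2L'\beta\rho^{-D-2}$ $\rho$-samples of rank at most $\beta$.*

*Proof:* Fix a task cube $J$ of side $\rho$ and a point $c'\in J$. Suppose that the cube $J\times V$ contains a point $(c,z)$ of rank at most $\beta$, and let $z'\in V$. By A3, the inequality $\mu(c',y)\le\mu(c',z')$ implies $\mu(c,y)\le\mu(c,z)+2\rho$. By A4,
$$r(c',z')\le\beta+C_0(2\rho)^\gamma\le2\beta .$$
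Hence the union of these $V$ has volume at most $2\beta$. At most $2\beta\rho^{-D}$ cubes are therefore involved in total. $\square$

Consider an accurate round with positive regret. Let $x$ be the context of the unassigned worker with the largest mean, and $y$ that of the assigned worker with the smallest mean. *Blame* the worker at $x$ if $x$ is not boosted and $\rho_t(x)\ge\rho_t(y)$. Otherwise blame the worker at $y$.

**Lemma 4:** *If the blamed worker has leaf side $\rho$, the regret of the round is at most $27W\rho$. Given $\mathcal H_t$, and given that a specified worker has a context with leaf side $\rho$ and rank $r$, that worker is blamed with probability*
$$\lesssim\rho^\gamma(r+\rho^\gamma)^{s-1}.\tag{4}$$

*Proof:* The index of $x$ is at most that of $y$, which is at most $\mu(y)+18\rho_t(y)$. The index of $x$ is at least $\mu(x)-9\rho_t(x)$, and it is at least $\mu(x)$ if $x$ is boosted. In each case of the blaming rule, $0<\mu(x)-\mu(y)\le27\rho$. This proves the first claim.

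Let $u$ be the mean of the blamed worker. The other worker of the pair has mean within $27\rho$ of $u$. The remaining $s-1$ unassigned workers have means at most $\mu(x)\le u+27\rho$. A union bound over the identities of these $s$ workers, with A2 and A4, gives (4). $\square$

*Proof of Theorem 1:* Fix $\rho$. We split the blames of workers with leaf side $\rho$ into four types, according to their rank $r$.

*Type 1: $r\le r_\rho$ and the worker is assigned.* By Lemma 3, there are $\tilde O(\rho^{\gamma-D-2})$ such blames.

*Type 2: $r_\rho<r\le4v_t(\rho)$.* These contexts have volume at most $4v_t(\rho)$. By (4), the conditional probability of such a blame is $\lesssim\rho^\gamma v_t(\rho)^s$. Summing (3) over dyadic $\beta\in[\rho^d,1]$ bounds their expected number by $\tilde O(\rho^{\gamma-D-2})$.

*Type 3: $r>\max\{r_\rho,4v_t(\rho)\}$.* Fix a dyadic $\beta\in(r_\rho,1]$. There are at most $\ell$ choices. Let $U_t$ be the set of worker contexts of this type with leaf side $\rho$ and $r\in(\beta/2,\beta]$. Set $U_t=\emptyset$ in inaccurate rounds. For $z\in U_t$, the set
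$$Y=\{y:\mu(c_t,y)<\mu(c_t,z)-27\rho,\ \ \rho_t(c_t,y)<\rho\}$$
has volume at least $r-r_\rho/2-v_t(\rho)\ge r/4$.

Every index on $Y$ is below $\mu(c_t,z)-18\rho$, and hence below the index at $z$. A worker at $z$ is thus assigned whenever $s$ other workers fall in $Y$. This has probability $\gtrsim\beta^s$, and the assignment is a $\rho$-sample of rank at most $\beta$. Lemma 3 gives
$$\beta^s\sum_t\mathbb E\operatorname{vol}(U_t)\lesssim L'\beta\rho^{-D-2}.$$
By (4), the expected number of blames in this class is
$$\lesssim\rho^\gamma\beta^{s-1}\sum_t\mathbb E\operatorname{vol}(U_t)\lesssim L'\rho^{\gamma-D-2}.$$

By (4), the expected number of blames at scale $\rho$ is also $\lesssim T\rho^\gamma$. Up to logarithmic factors, Types 1–3 therefore contribute regret
$$\max_\rho\ \rho^{1+\gamma}\min\{T,\rho^{-D-2}\}\le T^{1-\zeta_0}.$$

*Type 4: $r\le r_\rho$ and the worker is unassigned.* By the blaming rule, the worker is not boosted. By (4), the conditional probability of such a blame is $\lesssim\rho^{\gamma s}v_t(\rho)$. By (3), this type contributes, up to logarithmic factors, at most the maximum of
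$$F(\rho,\beta)=\rho^{1+\gamma s}\,\beta\,\min\{T,\rho^{-D-2}\beta^{-s}\}$$
subject to $\rho^d\le\beta\le1$ and $\beta\rho^{-D-2}\ge E/(\ell L')$.

Suppose first that $E\le E_0$, and let $\zeta=\min\{\zeta_0,\zeta_1\}$. Using $\min\{T,X\}\le T^{1-\zeta}X^\zeta$, we get
$$F\le T^{1-\zeta}\rho^{1+\gamma s-\zeta(D+2)}\beta^{1-\zeta s}\le T^{1-\zeta}.\tag{5}$$
For the last step, note that the middle expression is monotone in $\beta$. At $\beta=1$, the exponent of $\rho$ is nonnegative because $\zeta\le a$. At $\beta=\rho^d$, it is nonnegative because $\zeta\le\zeta_1$.

Now suppose that $E>E_0$. With $N=\beta\rho^{-D-2}$, we have
$$F=N^{-a}\beta^{1+a}\min\{T,N\beta^{-s-1}\}.$$
If $N\ge T$, then $F\le T^{1-a}$. Otherwise, bound the minimum by $T^{1-\omega}(N\beta^{-s-1})^\omega$, where $\omega=(1+a)/(1+s)\in(0,1)$. Since $a-\omega=\xi$, this gives $F\le T^{1-a}(T/N)^\xi$.

If $\xi\le0$, the last bound is at most $T^{1-a}\le T^{1-\zeta_0}$. If $\xi>0$, it is $\tilde O(T^{1-a}(T/E)^\xi)$, because $N\ge E/(\ell L')$. In all cases $F=\tilde O(\Phi(T,E))$. $\square$

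*Proof of Remark 1:* Suppose that the expected reward of a set is $B$-Lipschitz in the $\ell_1$ norm of its vector of means. Let the oracle return a feasible set whose reward under the scores is at least $\alpha$ times the best. The $\alpha$-regret of a round is $\alpha$ times the optimal expected reward minus the expected reward obtained. In an accurate round it is at most
$$2B\sum_w|g_t(x_{t,w})-\mu(x_{t,w})|\le18B\sum_w\rho_t(x_{t,w}).$$
Its conditional mean is $\lesssim B\sum_\rho\rho\,v_t(\rho)$. Now apply (3) and (5) with $\gamma=0$. $\square$

## APPENDIX B: PROOF OF THEOREM 2

It suffices to give one prior for each term of (1). Let $\rho=1/n$ for a large integer $n$, and use the grid of side $\rho$. Put $M=\lceil\rho^{\gamma-1}/200\rceil$, so that $\rho^\gamma/200\le M\rho\le1/160$.

Define a continuous function $h\ge0$ on $[0,1]$ with $h(0)=0$ and slope $\pm1/64$ on each *step* $[j\rho,(j+1)\rho]$. The signs have period $8M$. Each period begins with a *plateau* of $4M$ alternating steps, the first of which ascends. It ends with $4M$ ascending steps. Then $h$ varies by $\rho/64$ on a plateau, and
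$$|h(y)-y/128|\le M\rho/32\le1/5120.\tag{6}$$

For a grid cube $Q\subseteq[0,1]^D$ with center $x_Q$, let
$$\psi_Q(x)=\tfrac12\big(\rho/2-\|x-x_Q\|\big)_+ .$$
We have $\psi_Q\le\rho/4$ everywhere, and $\psi_Q\ge3\rho/16$ on the *core* $\{\|x-x_Q\|\le\rho/8\}$.

Let $H\subseteq[0,1]^d$ be a union of worker grid cubes, and let $\mathcal Q$ be a family of joint grid cubes. Writing $z^1$ for the first coordinate of $z$, set
$$\mu_\theta(c,z)=\frac12+h(z^1)-\frac1{16}\big(\rho-\operatorname{dist}(z,H)\big)_++\sum_{Q\in\mathcal Q}\theta_Q\psi_Q(c,z).$$
The third term, the *pit*, is absent if $H=\emptyset$. The bits $\theta_Q$ are independent Bernoulli($p$) variables, and outcomes are Bernoulli.

**Lemma 5:** *Every $\mu_\theta$ takes values in $[1/4,3/4]$ and satisfies A3, and it satisfies A4 with an absolute constant.*

*Proof:* The range is clear. The bumps have disjoint interiors, so the Lipschitz constant is at most $1/64+1/16+1/2<1$.

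Fix all coordinates except $z^1$. Within a step, the pit depends only on the cubes of $H$ in three adjacent $z^1$-layers. The distance to those in one layer is the maximum of a constant and the $z^1$-distance to that layer. Hence $\mu_\theta$ has a bounded number of linear pieces per step. Their slopes lie in
$$\{\pm\tfrac1{64}\}+\{0,\pm\tfrac1{16}\}+\{0,\pm\tfrac12\},$$
so they have absolute value at least $1/64$. Each step therefore contributes length $O(\min\{\rho,|I|\})$ to the preimage of an interval $I$.

Since $|\mu_\theta-\frac12-h|\le\rho/4$, inequality (6) shows that only $O(M+|I|/\rho)$ steps contribute. For $|I|\le1$, the total length is
$$O\big(\rho^{\gamma-1}\min\{\rho,|I|\}+|I|\big)=O(|I|^\gamma).$$
Integrating over the other worker coordinates gives A4. Longer intervals satisfy A4 trivially. $\square$

Each outcome depends on at most one bit, so the bits remain independent under the posterior. Let $\pi_{Q,t}=\mathbb P(\theta_Q=1\mid\mathcal H_t)$. Let $N_Q(\tau)$ count the rounds $t<\tau$ in which a worker with joint context in $Q$ is assigned.

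**Lemma 6:** *For every stopping time $\tau\le T+1$,*
$$\mathbb E(\pi_{Q,\tau}-p)^2\le W^2\rho^2\,\mathbb EN_Q(\tau).$$

*Proof:* The two possible means of an outcome in $Q$ lie in $[1/4,3/4]$ and differ by at most $\rho/4$. The outcome thus changes the posterior log-odds by at most $\rho$. So the martingale $\pi_{Q,t}$ moves by at most $W\rho$ in a counted round, and is constant in the other rounds. The claim follows from the orthogonality of its increments. $\square$

### The first term

Take $H=\emptyset$, let $\mathcal Q$ contain all grid cubes, and put $p=1/2$ and $n=\lceil(64W^3T)^{1/(D+2)}\rceil$. We have $\mathbb EN_Q(t)\le WT\rho^D$. By Lemma 6 and Chebyshev's inequality, $\pi_{Q,t}\in[1/4,3/4]$ with probability at least $3/4$.

Consider the following arrivals in round $t$:

- workers 1 and 2 lie in the cores of distinct cubes $Q,Q'$, over one plateau contained in $[0.4,0.6]$;
- the next $s-1$ workers have $z^1<0.1$;
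- the remaining $m_t-1$ workers have $z^1>0.9$.

There are $\gtrsim1/(M\rho)$ such plateaus, and each contributes probability $\gtrsim(M\rho)^2$. The event thus has probability $\gtrsim\rho^\gamma$, and it is independent of the past.

Given these arrivals, both $\pi_{Q,t}$ and $\pi_{Q',t}$ lie in $[1/4,3/4]$ with probability at least $1/2$. The patterns $(\theta_Q,\theta_{Q'})=(1,0)$ and $(0,1)$ then each have posterior probability at least $1/16$.

By (6), the optimal set under either pattern consists of the last $m_t-1$ workers and whichever of workers 1 and 2 has bit one. Every other set loses at least $\rho/8$. Any assignment is wrong under one of the two patterns. Hence every policy has
$$\mathbb ER(T)\gtrsim T\rho^{1+\gamma}\gtrsim T^{1-\zeta_0}.$$

### The second term

Define $\beta_0$ and $\rho_0$ by
$$T\beta_0^{s+1}=\bar E,\qquad T\beta_0^s\rho_0^{D+2}=1.$$
The second term of (1) equals $T\beta_0\rho_0^{1+\gamma s}$. Since $E_0\le\bar E\le T$, we have
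$$T^{-1/(D+2)}\le\rho_0\le T^{-1/(D+2+ds)},\qquad \beta_0\ge\rho_0^d .$$
If $\beta_0>\rho_0^\gamma$, the second term is at most
$$T\beta_0^s\rho_0^{1+\gamma}=\rho_0^{\gamma-D-1}\le T^{1-\zeta_0},$$
and we are done. So assume that $\beta_0\le\rho_0^\gamma$.

Let $n=\lceil1/(\kappa\rho_0)\rceil$, where the constant $\kappa\in(0,1)$ is chosen below. Let $H$ be a union of $\lfloor\min\{\beta_0,M\rho\}\rho^{-d}\rfloor\ge1$ worker cubes inside $\{z^1\le M\rho\}$. Its volume $\beta$ satisfies
$$\kappa\beta_0/800\le\beta\le\beta_0 .$$
Let $\mathcal Q$ consist of the $\beta\rho^{-D}$ cubes in $[0,1]^{d_0}\times H$, and put $p=1/16$.

The set $H^+=\{z:\operatorname{dist}(z,H)<\rho\}$ has volume at most $3^d\beta$ and lies in $\{z^1\le2M\rho\}$. Outside $H^+$, the mean is known and is at least $1/2$.

*Few peaks are discovered.* Let $\tau_Q$ be the first round with $\pi_{Q,t}>1/8$, or $T+1$ if there is none. For $t<\tau_Q$, the posterior score on $Q$ is at most
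$$\frac12+\frac\rho{64}-\frac\rho{16}+\frac\rho{32}<\frac12 .\tag{7}$$
If a non-exploratory round $t<\tau_Q$ assigns a worker in $Q$, then all $s$ unassigned workers must also lie in $H^+$. Consequently,
$$\sum_Q\mathbb EN_Q(\tau_Q)\le W\big(E+2^WT(3^d\beta_0)^{s+1}\big)\lesssim\bar E .$$
By Lemma 6 and Chebyshev's inequality,
$$\frac1{|\mathcal Q|}\sum_Q\mathbb P(\tau_Q\le T)\lesssim\frac{\bar E\rho^{D+2}}{\beta}\lesssim\kappa^{D+1}.$$
These constants do not depend on $\kappa$. Fix $\kappa$ so that the left side is at most $1/32$. Then
$$\sum_Q\mathbb P(\theta_Q=1,\ \tau_Q>T)\ge|\mathcal Q|/32 .\tag{8}$$

*Undiscovered peaks cause regret.* Let $S'_t$ be a myopic assignment computed from the policy's own history. It maximizes the posterior expected reward. The expected regret of $S_t$ is therefore at least that of $S'_t$.

Consider the following arrivals:

- worker 1 lies in the core of $Q$;
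- the next $s$ workers have $z^1\in(2M\rho,4M\rho)$;
- all other workers have $z^1>1/2$.

These events are disjoint for different $Q$ and are independent of $\theta$ and the past. Each has probability $\gtrsim\rho^{D+\gamma s}$.

Suppose in addition that $\theta_Q=1$ and $\tau_Q>t$. By (7), $S'_t$ omits worker 1, whose mean is at least $1/2+\rho/8$. It omits only $s-1$ others, so it contains one of the next $s$ workers, whose mean is at most $1/2+\rho/64$. It thus loses at least $\rho/16$. Summing over $t$ and $Q$ with (8) gives
$$\mathbb ER(T)\gtrsim T\,|\mathcal Q|\,\rho^{D+\gamma s+1}\gtrsim T\beta_0\rho_0^{1+\gamma s}.\qquad\square$$

## APPENDIX C: PROOF OF THEOREM 3

Let $C\ge1$ be a large constant, chosen below.

*Coarse grids.* Suppose that $n\le CT^{1/(D+s)}$. Take Bernoulli outcomes with $\mu=\frac12+\sum_Q\psi_Q$, where the sum runs over the algorithm's own cubes. The assignment is independent of the positions of the contexts within their cubes. With constant probability, an unassigned worker lies in a core while an assigned worker has bump value at most $1/(16n)$. Hence $\mathbb ER(T)\gtrsim T/n$, as required.

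For $n>CT^{1/(D+s)}$, let each worker decline with probability $1/2$ and otherwise deliver $(1+z^1)/2$. Then $\mu=(1+z^1)/4$. Omitting a worker with $z^1>2/3$ in favor of one with $z^1<1/3$ costs at least $1/12$.

*Very fine grids.* Suppose that $n^D>T/4$. During the first $\kappa T$ rounds, the visited cubes have volume at most $4W\kappa$. With probability at least $3^{-W}-4W^2\kappa$, all workers lie in unvisited cubes, worker $W$ has $z^1>2/3$, and the others have $z^1<1/3$. Worker $W$ is then omitted. For a small constant $\kappa$, this gives linear regret.

*Intermediate grids.* Suppose that $n^D\le T/4$. Call a cube *dead* if it has been visited and all its outcomes are zero. Fix a task cube $J$, and let $f_t$ be the fraction of cubes above $J$ that are dead after $t$ rounds.

Put $t_0=n^D$. A cube is dead at time $t_0$ if it has had exactly one arrival, that arrival was worker 1, and the worker declined. This has probability $\gtrsim1$. Hence $\mathbb P(f_{t_0}\ge\kappa')\ge\kappa'$ for some constant $\kappa'>0$.

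Let $\delta=2Wn^{-d}$. The fraction $f_t$ can decrease only if the task lies in $J$ and $s+1$ workers lie in dead cubes. This has probability $\lesssim n^{-d_0}f_t^{s+1}$, and the decrease is at most $\delta/2$. The conditional expected increase of $(f_t+\delta)^{-s}$ in one round is therefore $\lesssim n^{-D}$. For $t_0\le t\le T$, it follows that
$$\mathbb E\big[(f_t+\delta)^{-s}\,\big|\,f_{t_0}\ge\kappa'\big]\lesssim Tn^{-D}.$$
By Markov's inequality, $f_t+\delta\gtrsim(n^D/T)^{1/s}$ with probability at least $\kappa'/2$.

We have $(n^D/T)^{1/s}\ge C/n$ and $\delta\le2W/n$. For large $C$ we may therefore drop $\delta$, and obtain $f_t\gtrsim T^{-1/(D+s)}$ on this event. Also, $f_t\le3/4$ with probability $1-o(1)$. Indeed, a dead cube's first response was a refusal, and the first responses can be drawn in advance as independent fair coins.

The algorithm ranks unvisited cubes first and dead cubes last, and within these two classes it uses only worker numbers. Whether a cube becomes or stays dead depends only on the acceptance coins of its assigned workers. The law of the dead set above $J$ is thus invariant under permutations of the worker cubes.

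In round $t+1$, with constant probability, the workers lie in distinct cubes, worker 1 has $z^1>2/3$, and the others have $z^1<1/3$. Condition on these arrivals, with the task in $J$, and on a value $f_t\le3/4$. By the invariance, worker 1 alone lies in a dead cube with probability $\gtrsim f_t$, and is then omitted.

Each round after $t_0$ therefore has expected regret $\gtrsim T^{-1/(D+s)}$. There are at least $3T/4$ such rounds. $\square$
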